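\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,geometry,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\tV}{\widetilde{\mathrm{Var}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\qed}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{An exact law of the logarithm for multivariate kernel-type entropy estimators, uniformly in the threshold and the bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

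\begin{abstract}
We find the exact almost sure fluctuations, about their means, of the thresholded plug-in and resubstitution estimators of Shannon's entropy, uniformly in the threshold and in the bandwidth $h$. We work in dimension $d\ge2$, with a density having two bounded continuous derivatives and a compactly supported Lipschitz kernel. Both $1/h$ and $nh^d$ are to grow faster than every power of $\log n$. On compact intervals of regular values of the density, other than $1$, the two estimators obey the same law of the logarithm. Its constant is explicit, and its rate is $\{\log(1/w)/(nw)\}^{1/2}$, where $w=h\vee(nh^d)^{-1/2}$. Thus the fluctuations are largest for $h\asymp n^{-1/(d+2)}$ and decrease under further undersmoothing. Under a tail condition, the law extends down to thresholds of order $(\log n)^4/(nh^d)$ and, when $d\ge4$, across nondegenerate critical values. For smoother densities and suitable kernels and bandwidths, we obtain data-driven $100\%$ certainty bands for the thresholded entropy.

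\noindent\textit{AMS Subject Classification:} 62G07; 62G15; 62G20; 60F15.

\noindent\textit{Keywords:} Entropy; Kernel estimation; Uniform in bandwidth; Uniform in threshold; Law of the logarithm; Level sets.
\end{abstract}

\section{Introduction and estimation}

Let $X_1,X_2,\dots$ be independent random vectors in $\R^d$ with law $P$ and density $f$. Write $P_n$ for the empirical measure and $\lambda$ for Lebesgue measure. Given a kernel $K$ and a bandwidth $h$, set
\[
f_{n,h}(x):=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big).
\]
Kernel-type estimators of the entropy $H(f)=-\int f\log f$ usually discard the region where $f_{n,h}$ falls below a threshold $\gamma>0$. The plug-in and resubstitution estimators, which go back to \cite{DT} and \cite{AL}, then read
\begin{equation}\label{est}
H^{(1)}_{n,h}(\gamma):=-\int_{\{f_{n,h}\ge\gamma\}}f_{n,h}\log f_{n,h}\,d\lambda,\qquad
H^{(2)}_{n,h}(\gamma):=-\int_{\{f_{n,h}\ge\gamma\}}\log f_{n,h}\,dP_n .
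\end{equation}
Their population counterpart is the thresholded entropy $H_\gamma(f):=-\int_{\{f\ge\gamma\}}f\log f$. It tends to $H(f)$ as $\gamma\downarrow0$ whenever $H(f)$ exists.

Bouzebda and Elhattab \cite{BE} bounded the deviations of (\ref{est}) uniformly in $h$, along a given sequence of thresholds, by means of the sup-norm theorem of Einmahl and Mason \cite{EM}. In the present notation, and up to logarithms, their bounds are $\gamma^{-2}(nh^d)^{-1/2}$ and $\gamma^{-1}(nh^d)^{-1/2}$. They proposed certainty intervals in the sense of \cite{DM}, and left open the problem of uniformity in $\gamma$. Such uniformity is needed as soon as the threshold depends on the data. Their centering is random, since it is computed on the set $\{f_{n,h}\ge\gamma\}$, and so it absorbs the fluctuations of this set. We center at the expectation, and find that these fluctuations form the leading term.

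The purpose of this paper is to solve the uniformity problem with exact rates and constants, for smooth densities in dimension $d\ge2$. The answer is governed by
\[
\sigma:=(nh^d)^{-1/2},\qquad w=w_{n,h}:=h\vee\sigma .
\]
When $\sigma\ll h$, the boundary of $\{f_{n,h}\ge\gamma\}$ is a small perturbation of a fixed surface. When $\sigma\gg h$, it is spread over a layer of width $\sigma$. In either case there are about $1/w$ independent thresholds, and each carries a variance of order $1/(nw)$. A single formula for the variance covers both regimes and the transition between them.

Exact laws of the logarithm for $f_{n,h}$ itself originate with Stute \cite{St}; see \cite{DM,Va} for versions that are uniform in the bandwidth. Gin\'e and Mason \cite{GM} treat smooth integral functionals uniformly in the bandwidth. Efficient and minimax estimation of $H(f)$ by other estimators is studied in \cite{BSY,HJWW}. The closest results concern density level sets at one fixed level, along one bandwidth sequence. For the measure of the symmetric difference between the true and estimated sets, Cadre \cite{Ca} finds the first order behavior, and Mason and Polonik \cite{MP} prove a central limit theorem with normalization $(n/h^d)^{1/4}$ when $nh^{d+2}$ has a finite limit. Qiao \cite{Qi} obtains the normalization $(nh)^{1/2}$ for surface integrals, with bandwidths large enough to estimate second derivatives. Chen and Gao \cite{CG} study minimax rates for integrals over upper contour sets at a fixed level. We know of no earlier exact strong law for such functionals that is uniform in the level. Poissonization followed by a decomposition into locally dependent cells is taken from \cite{GMZ,MP}.

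Throughout, $d\ge2$, and we impose the following conditions.
\begin{description}
\item[(K)] $K$ is Lipschitz, vanishes outside the unit ball, and $\int K=1$. It may take negative values.
\item[(F.1)] $f$ is of class $C^2$, and $f$, $\nabla f$ and $\nabla^2f$ are bounded.
\item[(H)] $h$ ranges over $\cH_n=[h_n',h_n'']$, where
\[
\frac{\log(1/h_n'')}{\log\log n}\to\infty\qquad\text{and}\qquad\frac{\log(n{h_n'}^d)}{\log\log n}\to\infty .
\]
\end{description}
With $w_n^*:=\sup_{h\in\cH_n}w_{n,h}$, condition (H) says that $\log(1/w_n^*)/\log\log n\to\infty$. It holds, for example, for $\cH_n=[n^{-1/d+\varepsilon},n^{-\varepsilon}]$ with any small $\varepsilon>0$.

Section \ref{main} contains the results, Section \ref{concl} discusses their scope, and Section \ref{proofs} gives the proofs.

\section{Main results}\label{main}

Let $R(v):=\int K(u)K(u+v)\,du$, and let $p_t$ be the centered normal density on $\R$ with variance $t$. For $a\in\R^d$ and $\theta>0$, define
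\begin{equation}\label{Psi}
\Psi(a,\theta):=\int_{\R^d}R(v)\int_0^1p_{2\theta\{R(0)-tR(v)\}}(a\cdot v)\,dt\,dv .
\end{equation}
We show in Lemma \ref{lPsi} that $\Psi(a,\theta)\asymp1/(|a|+\sqrt\theta)$. Denoting surface measure by $dS$, put
\begin{equation}\label{V}
V_{n,h}(\gamma):=\frac\gamma n\int_{\{f=\gamma\}}\Psi\Big(h\nabla f,\frac{\gamma}{nh^d}\Big)\frac{dS}{|\nabla f|}.
\end{equation}
For $0<\kappa<1$, let
\[
\Gamma(\kappa):=\big\{\gamma\in[\kappa,\sup f]:\ |\gamma-1|\ge\kappa,\ \text{and }|\nabla f|\ge\kappa\text{ on }\{|f-\gamma|\le\kappa\}\big\}.
\]
As $\kappa\downarrow0$, these sets exhaust the regular values of $f$ in $(0,\sup f)\setminus\{1\}$. The value $1$ is left out because $\gamma\log\gamma$ vanishes there. Our main result is the following.

\begin{theorem}\label{T1}
Assume {\rm (K)}, {\rm (F.1)} and {\rm (H)}. Let $\kappa_n\in(0,1)$ satisfy $\log(1/\kappa_n)=o(\log(1/w_n^*))$. Let $\mathcal I_n$ be the family, supposed nonempty, of all subsets of $\Gamma(\kappa_n)$ which contain an interval of length $\kappa_n$. Then, for $i=1,2$ and for either sign,
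\[
\lim_{n\to\infty}\ \sup_{h\in\cH_n}\ \sup_{I\in\mathcal I_n}\left|\,\sup_{\gamma\in I}\frac{\pm\{H^{(i)}_{n,h}(\gamma)-\E H^{(i)}_{n,h}(\gamma)\}}{|\gamma\log\gamma|\sqrt{2V_{n,h}(\gamma)\log(1/w_{n,h})}}-1\right|=0\qquad a.s.
\]
\end{theorem}

Any negative power of $\log n$ is a possible $\kappa_n$. The thresholds may therefore tend to zero, or approach critical values, at a logarithmic speed.

On each side of $h=n^{-1/(d+2)}$ the constant simplifies. Set
\[
\rho(a):=\int_{a^\perp}R\,dS\quad(a\ne0),\qquad c_K:=\frac1{\sqrt\pi}\int_{\R^d}\Big(\sqrt{R(0)}-\sqrt{R(0)-R(v)}\Big)dv .
\]
By a \emph{regular interval} we mean a compact interval of positive length, contained in $(0,\sup f)\setminus\{1\}$ and free of critical values of $f$.

\begin{corollary}\label{C1}
Assume {\rm (K)}, {\rm (F.1)} and {\rm (H)}, let $I$ be a regular interval, and put $D_{n,h}:=\sup_{\gamma\in I}|H^{(i)}_{n,h}(\gamma)-\E H^{(i)}_{n,h}(\gamma)|$, where $i=1$ or $2$. The following limits hold almost surely, uniformly in $h\in\cH_n$.

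{\rm (i)} If $n{h_n'}^{d+2}\to\infty$, then
\[
\frac{\sqrt{nh}\,D_{n,h}}{\sqrt{2\log(1/h)}}\to\sup_{\gamma\in I}\ \gamma^{3/2}|\log\gamma|\Big\{\int_{\{f=\gamma\}}\frac{\rho(\nabla f)}{|\nabla f|^2}\,dS\Big\}^{1/2}.
\]

{\rm (ii)} If $n{h_n''}^{d+2}\to0$, then
\[
\frac{(n/h^d)^{1/4}D_{n,h}}{\sqrt{\log(nh^d)}}\to\sup_{\gamma\in I}\ \gamma^{5/4}|\log\gamma|\Big\{c_K\int_{\{f=\gamma\}}\frac{dS}{|\nabla f|}\Big\}^{1/2}.
\]
\end{corollary}

To reach much smaller thresholds we need a tail condition. It is satisfied by nondegenerate normal densities and by Student densities with finite variance.
\begin{description}
\item[(F.2)] $f>0$, and there are constants $A,C,c>0$ and $\alpha,\beta\ge0$, with $2\alpha+\beta<1$, such that $\lambda\{f\ge t\}\le Ct^{-\beta}$ for $t\le c$ and, on $\{f\le c\}$,
\[
cf^{1+\alpha}\le|\nabla f|\le f|\log f|^A,\qquad|\nabla^2f|\le|\nabla f|\,|\log f|^A .
\]
\end{description}

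\begin{theorem}\label{T2}
Assume {\rm (K)}, {\rm (F.1-2)} and {\rm (H)}, together with one of the following:

{\rm (a)} $\gamma^*>0$ is smaller than every critical value of $f$;

{\rm (b)} $\gamma^*=\infty$, $d\ge4$, and all critical points of $f$ are nondegenerate.

\noindent Let $\Sigma_{n,h}^2:=\sup_{0<\gamma<\gamma^*}(\gamma\log\gamma)^2V_{n,h}(\gamma)$. Then $\Sigma^2_{n,h}\asymp1/(nw_{n,h})$ uniformly in $h\in\cH_n$ and, for $i=1,2$ and for either sign,
\[
\lim_{n\to\infty}\ \sup_{h\in\cH_n}\left|\,\sup_{\frac{(\log n)^4}{nh^d}\le\gamma<\gamma^*}\frac{\pm\{H^{(i)}_{n,h}(\gamma)-\E H^{(i)}_{n,h}(\gamma)\}}{\Sigma_{n,h}\sqrt{2\log(1/w_{n,h})}}-1\right|=0\qquad a.s.
\]
\end{theorem}

We now replace the expectation by $H_\gamma(f)$, and the normalization by the statistic
\[
L_{n,h}(\gamma):=\gamma^{3/2}|\log\gamma|\Big\{\frac{2\log(1/h)}{nh}\int_{\{f_{n,h}=\gamma\}}\frac{\rho(\nabla f_{n,h})}{|\nabla f_{n,h}|^2}\,dS\Big\}^{1/2}.
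\]

\begin{corollary}\label{C2}
Let $f$ have bounded continuous derivatives up to an integer order $s\ge d$. Let $K$ be a $C^2$ kernel satisfying {\rm (K)}, whose moments of orders $1,\dots,s-1$ vanish. Let $\cH_n=[n^{-a},Bn^{-1/(2s+1)}]$, where $B>0$ and $1/(2s+1)<a<1/\max(d+2,2d-1)$. Then, for every regular interval $I$ and $i=1,2$,
\[
\lim_{n\to\infty}\ \sup_{h\in\cH_n}\left|\,\sup_{\gamma\in I}\frac{|H^{(i)}_{n,h}(\gamma)-H_\gamma(f)|}{L_{n,h}(\gamma)}-1\right|=0\qquad a.s.
\]
\end{corollary}

All proofs are given in \S\ref{proofs}.

\begin{remark}\rm
In Corollary \ref{C2}, let $h\in\cH_n$ depend on the data in any way, and fix $0<\varepsilon<1$. Almost surely, for all large $n$, the band $H^{(i)}_{n,h}(\gamma)\pm(1+\varepsilon)L_{n,h}(\gamma)$ contains $H_\gamma(f)$ for every $\gamma\in I$, and the band with $1-\varepsilon$ does not. These are exact certainty bands in the sense of \cite{DM}.
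\end{remark}

\begin{remark}\rm
Since $w\ge n^{-1/(d+2)}$, the deviations in Theorem \ref{T2} are almost surely
\[
O\big(n^{-(d+1)/(2d+4)}\sqrt{\log n}\big)
\]
over the whole range of $h$ and $\gamma$. This order is attained when $h\asymp n^{-1/(d+2)}$. In contrast, bounds derived from $\|f_{n,h}-\E f_{n,h}\|_\infty$ keep deteriorating as $h$ decreases. The bounds of \cite{BE} also suggest that resubstitution converges faster than the plug-in method. About their means, the two estimators have the same rate and the same constant.
\end{remark}

\begin{remark}\rm
The proof of Theorem \ref{T1} gives the same law for the volume $\lambda\{f_{n,h}\ge\gamma\}$ and for the empirical content $P_n\{f_{n,h}\ge\gamma\}$, with $|\gamma\log\gamma|$ replaced by $1$ and by $\gamma$, respectively. The second statistic estimates the distribution of $f(X_1)$.
\end{remark}

\section{Concluding remarks and future works}\label{concl}

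A hard threshold makes the entropy estimators behave like the volume of an estimated level set. We have determined this behavior exactly, including for bandwidths too small to estimate $\nabla f$.

Several cases are not covered. For $d=1$ and $nh^3\asymp1$, only boundedly many kernel windows contribute at each threshold, and our moderate deviation argument does not apply. For $d=2,3$, the integral $\int_{\{f=\gamma\}}|\nabla f|^{-2}dS$ can be unbounded near a critical value, and we make no claim at such values. Discontinuous kernels, which \cite{BE} allow, are excluded by (K). Finally, inference on $H(f)$ itself also requires control of the deterministic difference $H(f)-H_\gamma(f)$, which we do not study.

\section{Proofs}\label{proofs}

\subsection*{Notation and preliminary lemmas.}

Throughout, $n$ is large, $h\in\cH_n$ and $\ell:=\log n$. The constants $C,c>0$ may change from line to line. All estimates are uniform in $h$ and $\gamma$. By (H), $w^\eta\ell^C\to0$ for all $\eta,C>0$. Set
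\[
\Delta:=(nw)^{-1/2},\qquad b:=h^{d-1}(h\wedge\sigma)=h^d\sigma/w .
\]
Then
\begin{equation}\label{scales}
wh^{-d}b^2=\sigma b=\Delta^2,\qquad n^{-1/2}=w^{1/2}\Delta,\qquad nb\ge w^{-2},\qquad b\le w^{1/2}\Delta ,
\end{equation}
the last inequality because $d\ge2$. Write $f_h:=\E f_{n,h}$ and $\xi:=f_{n,h}-f_h$. By (F.1),
\[
|f_h-f|+|\nabla f_h-\nabla f|\le Ch,\qquad|\nabla^2f_h|\le C,\qquad|f_h-f_{h'}|\le C|h-h'| .
\]
For a statistic $Y$ we put $\overline Y:=Y-\E Y$. The \emph{cells} $C_z$ are the cubes of a grid of side $h$.

A quantity is \emph{negligible} if it is $O(n^{-q})$ for every $q$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. This property is preserved by intersections of polynomially many events. By the Borel--Cantelli lemma, such an event occurs almost surely for all large $n$.

In the \emph{Poisson model}, sums over $i\le n$ are replaced by sums over $i\le N_n$, where $N$ is an independent Poisson process of unit rate. The normalization by $n$ is kept. We use $\tP$, $\tE$ and $\tV$ for this model. If $n'\asymp n$, then $\tP(N_n=n,N_{n'}=n')\ge c/n$. Hence an event involving one or two comparable sample sizes, which holds w.o.p. in the Poisson model, holds w.o.p. in the original one. Moreover, a polynomially bounded statistic which is w.o.p. within $t$ of a constant is w.o.p. within $2t+1/n$ of its mean. We use these two facts without further comment.

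\begin{lemma}\label{lloc}
In the Poisson model, let $Y_z$ be indexed by polynomially many cells, and depend only on the points within distance $Ch$ of $C_z$. Suppose that $\tE Y_z^4\le n^C$, and that $|Y_z|\le M$ w.o.p., uniformly in $z$. Then, w.o.p.,
\[
\Big|\sum_z(Y_z-\tE Y_z)\Big|\le\ell^2\Big\{\Big(\sum_z\tE Y_z^2\Big)^{1/2}+M+\frac1n\Big\}.
\]
\end{lemma}
\pf Truncation at $M$ changes the means by negligible amounts and, w.o.p., does not change the variables. Split the cells into boundedly many classes, within each of which the variables are independent. Then apply Bernstein's inequality to each class.\qed

\begin{lemma}\label{lPsi}
We have $\Psi(ra,r^2\theta)=\Psi(a,\theta)/r$ for $r>0$, and $\Psi(a,\theta)\asymp1/(|a|+\sqrt\theta)$. Moreover, $\Psi(a,1)\to c_K$ as $a\to0$, and $\Psi(a,\theta)\to\rho(a)$ as $\theta\to0$, uniformly in $|a|=1$.
\end{lemma}
\pf The scaling relation is clear. Since $|R|\le R(0)$, the normal density in (\ref{Psi}) is at most $\{2/(1-t)\}^{1/2}p_{4\theta R(0)}(a\cdot v)$. As $R$ is bounded and compactly supported, $\Psi\le C\min(1/|a|,\theta^{-1/2})$. The same domination gives the two limits; for the second one, first rescale the component of $v$ along $a$ by $\sqrt\theta$.

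Fourier inversion of the normal density and expansion of the exponential yield
\[
\Psi(a,\theta)=\frac1{2\pi}\sum_{k\ge1}\int_\R e^{-\theta R(0)y^2}\frac{(\theta y^2)^{k-1}}{k!}\,\widehat{R^k}(ya)\,dy .
\]
Fubini's theorem applies because $\int_0^1(1-t)^{-1/2}dt<\infty$. Each $R^k$ is positive definite, so every term is nonnegative. Since $\widehat R=|\widehat K|^2$ is close to $1$ near the origin, the first term is at least $c/(|a|+\sqrt\theta)$.\qed

Call $\gamma$ \emph{resolved} if $\sigma^2\ell^4/2\le\gamma\le\sup f+1$ and, in addition, either (F.2) holds or $\gamma\ge\kappa_n/2$, with $\kappa_n$ as in Theorem \ref{T1}. For such $\gamma$,
\begin{equation}\label{slow}
|f(y)-f(x)|=o(f(x)\vee\gamma)\qquad\text{when }|x-y|\le Ch .
\end{equation}
Indeed, under (F.2) we have $|\nabla f|\le C\ell^A(f\vee\gamma)$, while in the other case $h=o(\gamma)$. Furthermore, in both models, w.o.p.,
\begin{equation}\label{sup}
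|\xi(x)|\le\sigma\ell\min\{1,(f(x)\vee\gamma)^{1/2}\}\qquad\text{for all }x\in\R^d .
\end{equation}
To see this, note that at most $Cn^2$ cells have an $h$-neighborhood of probability larger than $n^{-2}$. On these cells, apply Bernstein's inequality on a net of polynomially small mesh, and use that $K$ is Lipschitz. The probability that some other neighborhood contains at least $\ell$ points is at most $Cn^{2-\ell}$. If none does, then $|\xi|\le C\sigma^2\ell$ on the remaining cells.

Let $\mathcal A:=\{f_{n,h}\ge\gamma\}$ and $\mathcal A_0:=\{f_h\ge\gamma\}$. By (\ref{slow}) and (\ref{sup}), w.o.p. $f_{n,h}\le3\gamma/4$ on $\{f<\gamma/2\}$. Put
\[
G^{(1)}(h,\gamma):=\gamma\lambda(\mathcal A),\qquad G^{(2)}(h,\gamma):=P_n(\mathcal A).
\]

\begin{lemma}\label{lred}
{\rm (i)} W.o.p., for all $h\in\cH_n$, all resolved $\gamma$ and $i=1,2$,
\[
\big|\overline H{}^{(i)}_{n,h}(\gamma)+(\log\gamma)\,\overline G{}^{(i)}(h,\gamma)\big|\le\ell^5n^{-1/2}.
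\]
{\rm (ii)} There is a constant $B_0$ with the following property. If $\gamma$ is resolved, $|h-h^\circ|\le n^{-2B_0}$, and $\gamma^+-\gamma$ and $\gamma-\gamma^-$ lie in $[n^{-B_0},2n^{-B_0}]$, then
\[
\overline G{}^{(i)}(h^\circ,\gamma^+)-1/n\le\overline G{}^{(i)}(h,\gamma)\le\overline G{}^{(i)}(h^\circ,\gamma^-)+1/n .
\]
\end{lemma}
\pf (i) Let $g_1(y):=-(y\log y-\gamma\log\gamma)\one_{\{y\ge\gamma\}}$ and $g_2(y):=-\log(y/\gamma)\one_{\{y\ge\gamma\}}$. Then
\begin{equation}\label{split}
\begin{split}
H^{(1)}_{n,h}(\gamma)&=-(\log\gamma)G^{(1)}+\int g_1(f_{n,h})\,d\lambda,\\
H^{(2)}_{n,h}(\gamma)&=-(\log\gamma)G^{(2)}+\int g_2(f_{n,h})\,dP_n .
\end{split}
\end{equation}
Both integrals are $n^C$-Lipschitz in $(h,\gamma)$, so it suffices to treat one pair. On the range of $f_{n,h}$, the function $g_1$ is $C\ell$-Lipschitz. Changing one observation therefore changes the first integral by at most $C\ell/n$, and the bounded differences inequality applies.

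For the second integral we use the Poisson model. W.o.p. only the cells meeting $\{f\ge\gamma/2\}$ contribute. On such a cell, $m_z:=nP(C_z)\ge c\ell^4$ and, w.o.p., $|f_{n,h}/f_h-1|\le C\ell m_z^{-1/2}$. The function $g_2$ is $1$-Lipschitz in $\log y$, and $|g_2(f_h)|\le C\ell$. By Bernstein's inequality, w.o.p.,
\[
\Big|\int_{C_z}g_2(f_{n,h})\,dP_n-\int_{C_z}g_2(f_h)\,dP\Big|\le C\ell^2\sqrt{m_z}/n .
\]
Since $\sum_zm_z\le n$, Lemma \ref{lloc} gives the claim.

(ii) We have $\|f_{n,h}-f_{n,h^\circ}\|_\infty\le Cn^2|h-h^\circ|$. Thus, for $B_0>2$,
\[
\{f_{n,h^\circ}\ge\gamma^+\}\subset\mathcal A\subset\{f_{n,h^\circ}\ge\gamma^-\}.
\]
It remains to compare the expected measures of the outer two sets. By the coarea formula, the image under $K$ of Lebesgue measure on $\{\nabla K\ne0\}$ is absolutely continuous and nonzero. Hence there is a subset $W$ of the unit ball, with $\lambda(W)>0$, such that the image of $\lambda|_W$ has a bounded density.

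Let $f(x)\ge\gamma/2$. W.o.p. one of $X_2,\dots,X_n$ falls in $x-h^\circ W$. Condition on the first index for which this happens, and on all other observations. By (\ref{slow}), $f_{n,h^\circ}(x)$ then has a density bounded by $Cn$. So $\PP(\gamma^-\le f_{n,h^\circ}(x)\le\gamma^+\mid X_1)\le Cn^{1-B_0}$. Integrate over $\{f\ge\gamma/2\}$, which has volume at most $Cn$. The remaining points contribute a negligible amount, because $\lambda(\mathcal A)\le C/\gamma$. It suffices to take $B_0$ large.\qed

By the \emph{grid} we mean the product of an $n^{-2B_0}$-net of $\cH_n$, of polynomial size, and the multiples of $n^{-B_0}$ in $(0,\sup f+1]$.

\subsection*{The boundary layer.}

To prepare for Theorem \ref{T2}, we allow a weight. Let $\kappa\in(0,1)$ depend on $n$, with $\log(1/\kappa)=o(\log(1/w_n^*))$. Write $x\preceq y$ when $x\le(\ell/\kappa)^Cy$, and note that $(\ell/\kappa)^C=w^{-o(1)}$. Let $\chi:\R^d\to[0,1]$ have Lipschitz constant $\preceq1$. Call $(n,h,\gamma)$ \emph{admissible} if $h\in\cH_n$, $\kappa\le\gamma\le\sup f+1$, and
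\[
|\nabla f|\ge\kappa\quad\text{on }\operatorname{supp}\chi\cap\{|f-\gamma|\le\kappa\}.
\]
Define
\[
G^{(1)}_\chi:=\gamma\int_{\mathcal A}\chi\,d\lambda,\qquad G^{(2)}_\chi:=\int_{\mathcal A}\chi\,dP_n,\qquad J:=\int_\Lambda\chi\,(\one_{\mathcal A}-\one_{\mathcal A_0})\,d\lambda ,
\]
where $\Lambda:=\operatorname{supp}\chi\cap\{|f_h-\gamma|\le\sigma\ell\}$. Let $V^\chi(\gamma)$ be given by (\ref{V}), with an extra factor $\chi^2$ in the integrand.

Take a partition of unity $(\chi_j)$, with Lipschitz constants $C/\kappa$, subordinate to cubes $Q_j$ of side $c\kappa$ with bounded overlap. Keep the cubes that meet $\operatorname{supp}\chi\cap\{|f-\gamma|\le\kappa/4\}$. If $c$ is small, then on each concentric cube $3Q_j$ we have $f\ge\kappa/2$, and one partial derivative of $f$ and of $f_h$ exceeds a constant multiple of $\kappa$ in absolute value. We always denote this derivative by $\partial_1$, and a \emph{line} is a line in that direction. As $\int f=1$, the number of cubes is $\preceq1$. Integration along lines shows that $\Lambda_t:=\{|f_h-\gamma|\le t\}\cap\bigcup_j3Q_j$ satisfies
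\begin{equation}\label{geom}
\lambda(\Lambda_t)\preceq t,\qquad\lambda(\Lambda_t\cap C_z)\preceq h^{d-1}(h\wedge t).
\end{equation}
In particular, $\Lambda$ meets $\preceq wh^{-d}$ cells, and has measure $\preceq b$ in each of them.

We need a normal approximation in the Poisson model. Let $\gamma_0\ge\kappa$, $w\le\delta\le1$, $|f(x)-\gamma_0|\preceq\delta$ and $|v-v'|\preceq\delta$. Let $(Z,Z')$ be centered normal, with variances $\gamma_0R(0)$ and covariance $\gamma_0R(v')$. Then
\begin{equation}\label{BE}
\sup_{y,y'}\big|\tP\{\xi(x)\ge\sigma y,\ \xi(x+hv)\ge\sigma y'\}-\PP\{Z\ge y,Z'\ge y'\}\big|\preceq\delta^{1/4}.
\end{equation}
Indeed, $\sigma^{-1}(\xi(x),\xi(x+hv))$ is a centered Poisson integral. The third absolute moment of its L\'evy measure is $O(\sigma)$, and its covariance matrix differs from that of $(Z,Z')$ by $\preceq\delta$. Smooth the indicator of the quadrant at scale $\epsilon$. Lindeberg's replacement argument gives an error $\preceq\sigma\epsilon^{-3}+\delta\epsilon^{-2}$, and the smoothing costs $\preceq\epsilon$ under the normal law. Take $\epsilon=\delta^{1/4}$. As a special case,
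\begin{equation}\label{anti}
\tP\{|f_{n,h}(x)-\gamma|\le t\sigma\}\preceq t+w^{1/4}\qquad\text{if }|f_h(x)-\gamma|\preceq\sigma .
\end{equation}

\begin{lemma}\label{lvar}
Let $(n,h,\gamma)$ and $(n,h,\gamma_0)$ be admissible, let $J$ correspond to $\gamma$, and put $\delta:=w\vee|\gamma-\gamma_0|$. Then $|\tV J-V^\chi(\gamma_0)|\preceq\delta^{1/4}\Delta^2$.
\end{lemma}
\pf Values of $f_{n,h}$ at distance greater than $2h$ are independent. Hence
\[
\tV J=\sum_jh^d\iint\chi_j(x)\chi(x)\chi(x+hv)\,\widetilde{\mathrm{Cov}}\big(\one_{\mathcal A}(x),\one_{\mathcal A}(x+hv)\big)\,dv\,dx ,
\]
where the integral is over $x\in2Q_j$ and $|v|\le3$ such that $|f_h-\gamma|\le\sigma\ell$ at both $x$ and $x+hv$. By (\ref{geom}), this domain has $h^d\,dv\,dx$-measure $\preceq\sigma b=\Delta^2$. Thus $\tV J\preceq\Delta^2$. Also $V^\chi(\gamma_0)\preceq\Delta^2$, by Lemma \ref{lPsi}. We may therefore assume that $\delta\le(\ell/\kappa)^{-C}$ with $C$ large.

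Let $\pi(x)\in3Q_j$ be the point of $\{f=\gamma_0\}$ on the line through $x$, so that $|x-\pi(x)|\preceq\delta$. Put $a:=\nabla f(\pi(x))$, $u:=f_h(x)-\gamma$, and
\[
v':=v+\frac a{|a|^2}\Big\{\frac{f_h(x+hv)-f_h(x)}h-a\cdot v\Big\}.
\]
On $\{|v|\le3\}$, the map $v\mapsto v'$ is at $C^1$-distance $\preceq\delta$ from the identity. It is thus a diffeomorphism whose image contains $\{|v'|\le2\}$. By construction, $f_h(x+hv)-\gamma=u+ha\cdot v'$ exactly. By (\ref{BE}), the covariance in the integral differs by $\preceq\delta^{1/4}$ from
\[
\phi(u,v'):=\mathrm{Cov}\big(\one\{u+\sigma Z\ge0\},\one\{u+ha\cdot v'+\sigma Z'\ge0\}\big),
\]
which vanishes for $|v'|>2$.

Change variables to $(u,x_2,\dots,x_d,v')$. Replace the weights by their values at $\pi(x)$, and the Jacobian by $1/|\partial_1f(\pi(x))|$. This costs $\preceq\delta\Delta^2$. By the normal tail bound, the restrictions on $u$ and $u+ha\cdot v'$ can then be removed at a negligible cost. On $\{f=\gamma_0\}$ we have $dx_2\cdots dx_d/|\partial_1f|=dS/|\nabla f|$.

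It remains to integrate in $u$. If $U,U'$ are integrable, and $U''$ is a copy of $U'$ independent of $U$, then
\begin{align*}
\int\mathrm{Cov}(\one\{U\ge y\},\one\{U'\ge y\})\,dy&=\E(U\wedge U')-\E(U\wedge U'')\\
&=\tfrac12\{\E|U-U''|-\E|U-U'|\}.
\end{align*}
Moreover, $\frac d{dt}\int|m+y|p_t(y)\,dy=p_t(m)$. With $\theta:=\gamma_0\sigma^2$, these identities give
\[
\int\phi(u,v')\,du=\theta R(v')\int_0^1p_{2\theta\{R(0)-tR(v')\}}(ha\cdot v')\,dt .
\]
Integrate in $v'$ and over the surface, use $h^d\theta=\gamma_0/n$, and sum over $j$.\qed

\begin{lemma}\label{linc}
Let $\tau\asymp w^\eta$, with $0<\eta\le1/4$ fixed. Let $J$ and $J'$ correspond to admissible triples with the same weight, such that
\[
|n'/n-1|\le\tau,\qquad|h'/h-1|\le\tau,\qquad|\gamma'-\gamma|\le\tau w .
\]
Then $\tV(J-J')\preceq\tau^{1/2}\Delta^2$ and, w.o.p., $|J-J'-\tE(J-J')|\preceq\tau^{1/4}\Delta$.
\end{lemma}
\pf We use the smaller of the two values of $\kappa$, and mark the objects attached to the second triple with a prime. It suffices to treat the weight $\chi\chi_j$ for one $j$.

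If $\sigma\ge h$, let $T$ be the identity. If $\sigma<h$, define $Tx$, for $x\in2Q_j$, as the point of $3Q_j$ on the line through $x$ such that $f_{h'}(Tx)-\gamma'=f_h(x)-\gamma$. Its Jacobian is then $\partial_1f_h(x)/\partial_1f_{h'}(Tx)$. In both cases $T$ is injective, its image contains $Q_j$, and
\begin{gather*}
|Tx-x|\preceq\tau h,\qquad|\det DT-1|\preceq h,\\
|\{f_{h'}(Tx)-\gamma'\}-\{f_h(x)-\gamma\}|\le C\tau\sigma .
\end{gather*}
Substitute $Tx$ for the variable in $J'$, and write $J-J'=\int D(x)\,dx$. The function $D$ is bounded and vanishes outside $\Lambda_{C\sigma\ell}$.

The Poisson integral $\zeta:=\{f_{n,h}(x)-\gamma\}-\{f_{n',h'}(Tx)-\gamma'\}$ has mean $O(\tau\sigma)$ and jumps $O(\sigma^2)$. The points common to both samples contribute $\preceq\tau^2\sigma^2$ to its variance, and the others contribute $O(\tau\sigma^2)$. Hence $|\zeta|\preceq\tau^{1/2}\sigma$ w.o.p.

Now $\one_{\mathcal A}(x)\ne\one_{\mathcal A'}(Tx)$ forces $|f_{n,h}(x)-\gamma|\le|\zeta|$. Similarly, $\one_{\mathcal A_0}(x)\ne\one_{\mathcal A_0'}(Tx)$ forces $x\in\Lambda_{C\tau\sigma}$. By (\ref{sup}), the restrictions to $\Lambda$ and $\Lambda'$ have no effect w.o.p. From (\ref{anti}) and (\ref{geom}) we conclude that $\int\tE|D|\,d\lambda\preceq\tau^{1/2}\sigma$.

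The variables $Y_z:=\int_{C_z}D\,d\lambda$ therefore satisfy
\[
|Y_z|\preceq b,\qquad\sum_z\tE Y_z^2\preceq b\,\tau^{1/2}\sigma=\tau^{1/2}\Delta^2 .
\]
Local dependence gives the variance bound. Lemma \ref{lloc} and (\ref{scales}) give the second bound.\qed

\begin{lemma}\label{lres}
For admissible triples and $i=1,2$, w.o.p., $|\overline G{}^{(i)}_\chi-\gamma\overline J|\preceq w^{1/(8d)}\Delta$.
\end{lemma}
\pf By (\ref{sup}), $G^{(1)}_\chi-\gamma J$ equals a constant w.o.p. For $i=2$, we work in the Poisson model. W.o.p.,
\[
G^{(2)}_\chi-\gamma J=\int_{\mathcal A_0}\chi\,dP_n+\int_\Lambda\chi(\one_{\mathcal A}-\one_{\mathcal A_0})(f-\gamma)\,d\lambda+\sum_zY_z,
\]
where $Y_z:=\int_{\Lambda\cap C_z}\chi(\one_{\mathcal A}-\one_{\mathcal A_0})\,d(P_n-P)$. The first term is w.o.p. within $\ell n^{-1/2}$ of its mean. Each cell contributes $\preceq wb$ to the second, whose deviation is thus $\preceq w\Delta$ by Lemma \ref{lloc}.

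To bound $Y_z$, divide $C_z$ into $\tau^{-d}$ equal cubes $Q$, with centers $x_Q$, where $\tau\asymp w^{1/(4d)}$. For $x\in Q$, the difference $\xi(x)-\xi(x_Q)$ has variance $O(\tau^2\sigma^2)$ and jumps $O(\tau\sigma^2)$. Bernstein's inequality on a fine net shows that, w.o.p., its absolute value is at most $t:=\tau\sigma\ell$ throughout $Q$. Within $Q$ we then have
\[
\{f_h\ge\gamma-\xi(x_Q)+t\}\subset\mathcal A\subset\{f_h\ge\gamma-\xi(x_Q)-t\}.
\]
The difference of the outer two sets lies in $\{|f_{n,h}-\gamma|\le2t\}$.

The sets $Q\cap\Lambda\cap\{f_h\ge y\}$, $y\in\R$, are deterministic and nested. Their probabilities are continuous in $y$ and $\preceq b$. Apply Bernstein's inequality at values of $y$ for which these probabilities are spaced by $1/n$. It follows that, w.o.p., the integral of $\chi\,d(P_n-P)$ over every one of these sets is, in absolute value, $\preceq(b/n)^{1/2}+1/n\le2wb$. Consequently, w.o.p.,
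\[
|Y_z|\preceq\tau^{-d}wb+\lambda\big(\Lambda\cap C_z\cap\{|f_{n,h}-\gamma|\le2t\}\big)\preceq b .
\]
By (\ref{anti}) and (\ref{scales}),
\[
\sum_z\tE Y_z^2\preceq w^{3/2}\Delta^2+b\sigma(\tau+w^{1/4})\preceq\tau\Delta^2 .
\]
Lemma \ref{lloc} completes the proof.\qed

We use the following cumulant bound of F\'eray, M\'eliot and Nikeghbali \cite[Chapter 9]{FMN}.

\medskip\noindent\textbf{Fact.} Let $m$ random variables, bounded in absolute value by $M$, have a dependency graph of maximal degree $D$. Then the $k$th cumulant of their sum is at most $2^{k-1}k^{k-2}m(D+1)^{k-1}M^k$ in absolute value.

\begin{lemma}\label{lmd}
Consider admissible triples, put $\varsigma^2:=\tV J\vee(w^{1/10}\Delta^2)$, and let $x\asymp\{\log(1/w)\}^{1/2}$.

{\rm (i)} $\PP\{|J-\tE J|>x\varsigma\}\le Ce^{-x^2/2}$, and $|\E J-\tE J|=o(\varsigma)$.

{\rm (ii)} If $\varsigma^2=\tV J$, then $\tP\{\pm(J-\tE J)>x\varsigma\}=\exp\{-(1+o(1))x^2/2\}$.
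\end{lemma}
\pf Apply the Fact to the decomposition of $J$ over cells, where $m\preceq wh^{-d}$, $M\preceq b$ and $D\le C$. The $k$th cumulant is at most $k!\,m(CM)^k$. For each fixed real $t$, summation of the cumulant series gives
\[
\Big|\log\tE\exp\{tx(J-\tE J)/\varsigma\}-\frac{t^2x^2\,\tV J}{2\varsigma^2}\Big|\preceq\frac{\Delta^2b}{\varsigma^3}\le w^{7/20}.
\]
The G\"artner--Ellis theorem, applied along an arbitrary sequence of triples, yields (ii). Chernoff's bound yields the tail estimate in (i) under $\tP$.

The statistic $J$ depends only on the points in the $h$-neighborhood of $\Lambda$. By (\ref{geom}), this set has probability $p\preceq w$. The law of the original sample restricted to it has a density $r$ with respect to the corresponding Poisson law. On configurations of $k$ points,
\[
r=\frac{\tP(N_{n(1-p)}=n-k)}{\tP(N_n=n)}\le1+o(1),
\]
by Stirling's formula. This transfers the tail estimate to $\PP$. Finally, $\tE(r-1)^2\le\sup r-1=o(1)$, so that $|\E J-\tE J|=|\tE(r-1)(J-\tE J)|=o(\varsigma)$.\qed

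\begin{proposition}\label{pup}
Suppose that the weight $\chi$ is the same for all $n$ in each block $[2^k,2^{k+1})$. For every $0<\varepsilon<1/2$ there is $c>0$ such that, almost surely, for all large $n$, all admissible grid points and $i=1,2$,
\[
|\overline G{}^{(i)}_\chi|\le(1+2\varepsilon)\,\gamma\sqrt{2V^\chi(\gamma)\log(1/w)}+w^c\Delta .
\]
\end{proposition}
\pf Consider the admissible triples with $2^k\le n<2^{k+1}$ and $2^{-m}\le h<2^{1-m}$, if there are any. On this set, $w$ is within a constant factor of one of its values, say $w_{k,m}$. Put $\tau:=w_{k,m}^{\varepsilon/2}$. Divide the set into boxes with sides $c\tau2^k$, $c\tau2^{-m}$ and $c\tau w_{k,m}$. There are at most $C\tau^{-3}/w_{k,m}$ nonempty boxes, and we choose one triple in each.

By Lemma \ref{lmd}(i), the probability that
\[
|J-\tE J|>(1+\varepsilon)\,\varsigma\sqrt{2\log(1/w_{k,m})}
\]
for some chosen triple is at most $C\tau^{-3}w_{k,m}^{2\varepsilon}=Cw_{k,m}^{\varepsilon/2}$. For each $k$ there are at most $Ck$ values of $m$, and (H) gives $w_{k,m}^{\varepsilon/2}\le k^{-3}$ for large $k$. Almost surely, only finitely many of these events occur.

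Lemma \ref{linc} compares each admissible grid point with the chosen triple of its box. W.o.p., simultaneously over the grid, the two values of $J-\tE J$ differ by $\preceq\tau^{1/4}\Delta$. So do the two standard deviations. By Lemma \ref{lvar}, the value of $\varsigma$ at the chosen triple therefore exceeds $V^\chi(\gamma)^{1/2}$ by at most $w^c\Delta$. Lemma \ref{lmd}(i) replaces $\tE J$ by $\E J$, and Lemma \ref{lres} passes from $J$ to $G^{(i)}_\chi$.\qed

\subsection*{Proof of Theorem \ref{T1}.}

Take $\chi=1$ and $\kappa=\kappa_n/2$. All thresholds within $2n^{-B_0}$ of $\Gamma(\kappa_n)$ are admissible. Their level sets are nonempty, and hence contain a graph over a cube of side $c\kappa^2$. By Lemma \ref{lPsi},
\[
\Delta^2\preceq V_{n,h}(\gamma)\preceq\Delta^2,\qquad1\preceq|\gamma\log\gamma| .
\]
Errors $\preceq w^c\Delta$ thus vanish after normalization. By Lemmas \ref{lvar} and \ref{linc}, a move to a neighboring grid point multiplies $V_{n,h}(\gamma)$ by $1+o(1)$. Proposition \ref{pup} and Lemma \ref{lred} now show that, almost surely, the ratio in the theorem is at most $1+o(1)$, uniformly in $h\in\cH_n$ and $\gamma\in\Gamma(\kappa_n)$.

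For the lower bound, fix $0<\varepsilon<1/2$, a sign, a grid bandwidth $h^\circ$, and an interval $I_0\subset\Gamma(\kappa_n)$ with grid endpoints and length at least $\kappa_n/2$. Choose grid thresholds $\gamma_1,\dots,\gamma_m$ in the middle half of $I_0$, at mutual distances at least $Cw\ell$, with $m\ge c\kappa_n/(w\ell)=w^{-1+o(1)}$.

The statistic $J_k$ attached to $\gamma_k$ depends only on the points in $\{|f-\gamma_k|\le\sigma\ell+Ch^\circ\}$. If the spacing constant is large, these sets are disjoint, and the $J_k$ are independent in the Poisson model. By Lemmas \ref{lvar} and \ref{lmd}(ii), each event
\[
\pm(J_k-\tE J_k)>(1-\varepsilon)\sqrt{2V_{n,h^\circ}(\gamma_k)\log(1/w)}
\]
has Poisson probability $w^{(1-\varepsilon)^2+o(1)}\ge w^{1-\varepsilon}$. The probability that none occurs is at most $\exp(-w^{-\varepsilon/2})$, which is negligible by (H).

Hence, in the original model, w.o.p. one of these events occurs for each of the polynomially many choices of $h^\circ$, $I_0$ and the sign. By Lemmas \ref{lmd}(i) and \ref{lres}, the same inequality then holds for $\overline G{}^{(i)}(h^\circ,\gamma_k)/\gamma_k$, with $2\varepsilon$ in place of $\varepsilon$.

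For arbitrary $h\in\cH_n$, take a nearest $h^\circ$, and apply Lemma \ref{lred}(ii) at $\gamma=\gamma_k\mp n^{-B_0}$. Every $I\in\mathcal I_n$ contains some $I_0$, and $\log\gamma$ has a constant sign on $I_0$. Lemma \ref{lred}(i) therefore bounds the supremum over $I$ from below by $1-3\varepsilon$, uniformly, for all large $n$. Let $\varepsilon\downarrow0$ along a sequence.\qed

\subsection*{Proof of Corollary \ref{C1}.}

The density is Lipschitz and integrable, so it vanishes at infinity. By compactness, $I\subset\Gamma(\kappa_n)$ for $\kappa_n=1/\ell$ and large $n$. Lemma \ref{lPsi} shows that, uniformly in $h$ and $\gamma\in I$,
\begin{align}
nh\,V_{n,h}(\gamma)&\to\gamma\int_{\{f=\gamma\}}\frac{\rho(\nabla f)}{|\nabla f|^2}\,dS&&\text{in case (i),}\label{lim1}\\
(n/h^d)^{1/2}V_{n,h}(\gamma)&\to c_K\sqrt\gamma\int_{\{f=\gamma\}}\frac{dS}{|\nabla f|}&&\text{in case (ii).}\nonumber
\end{align}
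Both limits are positive and continuous in $\gamma$. In case (i), $w=h$. In case (ii), $2\log(1/w)=\log(nh^d)$. Apply Theorem \ref{T1} to $I$ for the upper bound. For the lower bound, apply it to a subinterval of length $\kappa_n$ containing a point where the limiting supremum is attained.\qed

\subsection*{Proof of Theorem \ref{T2}.}

W.o.p. the estimators vanish for all $h$ and all $\gamma\ge\sup f+1/2$, and there their means are negligible. By Lemma \ref{lred}, for the upper bound it suffices to control $(\log\gamma)\overline G{}^{(i)}$ at resolved grid points. Put $\gamma_n:=\ell^{-A_1}$, and $r:=k^{-A_2}$ for $2^k\le n<2^{k+1}$. In Steps 1 and 2, the exponents $C$ do not depend on $A_1$ or $A_2$.

\medskip\noindent\emph{Step 1: thresholds $\gamma\le\gamma_n$.} By (\ref{slow}) and (\ref{sup}), w.o.p. the sets $\mathcal A$ and $\mathcal A_0$ differ only within
\[
\Lambda^\circ:=\{|f_h-\gamma|\le2\sigma\ell\sqrt\gamma\}\subset\{\gamma/2\le f\le2\gamma\}.
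\]
By (F.2) and Gronwall's lemma, the last set is covered by at most $\gamma^{-\beta}|\log\gamma|^C$ cubes of side $c|\log\gamma|^{-A}$, on whose triples $f$ and $\nabla f$ have small relative variation. On the double of each cube, one partial derivative of $f$, and of $f_h$, is comparable in size with the whole gradient, which is at least $c\gamma^{1+\alpha}$.

Put $q:=\sigma\gamma^{-1/2-\alpha}\ge\sigma$. Integration along lines shows that $\Lambda^\circ$ meets at most $\ell^C\gamma^{-\beta}h^{-d}(h\vee q)$ cells, and has measure at most $\ell^Ch^{d-1}(h\wedge q)$ in each. Since $\gamma\ge\sigma^2$, we have $n\gamma h^{d-1}(h\wedge q)\ge1$. Thus both $\gamma\lambda(\Lambda^\circ\cap C_z)$ and $P_n(\Lambda^\circ\cap C_z)$ are w.o.p. at most $\ell^C\gamma h^{d-1}(h\wedge q)$. The squares of these bounds sum to at most
\[
\ell^C\gamma^{2-\beta}\frac{h^dq^2}{h\vee q}\le\ell^C\gamma^{1-\beta-2\alpha}\Delta^2 .
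\]
Also, $P_n(\mathcal A_0)$ is w.o.p. within $\ell n^{-1/2}$ of its mean. If $A_1$ is large, Lemma \ref{lloc} gives $|\overline G{}^{(i)}|\le\Delta/\ell^2$ w.o.p.

The same covering bounds the area of $\{f=\gamma\}$ by $\gamma^{-\beta}|\log\gamma|^C$. By Lemma \ref{lPsi}, for all $\gamma$ below a fixed constant,
\begin{equation}\label{smallV}
(\gamma\log\gamma)^2V_{n,h}(\gamma)\le\gamma^{1-\beta-2\alpha}|\log\gamma|^C\Delta^2 .
\end{equation}

\medskip\noindent\emph{Step 2: critical points.} In case (a), take $\chi=1$. In case (b), (F.2) and nondegeneracy imply that there are finitely many critical points. Take $\chi$ equal to $0$ within distance $r$ of them, equal to $1$ beyond distance $2r$, and $1/r$-Lipschitz. We bound $\overline G{}^{(i)}_{1-\chi}$.

By continuity of $\nabla^2f$, each critical point of $f$ lies within $O(h)$ of a critical point $x_h$ of $f_h$, and $|\nabla f_h(x)|\asymp|x-x_h|$ on a fixed neighborhood. A shell $\{t\le|x-x_h|\le2t\}$ is covered by boundedly many cubes of side $ct$, on each of which one partial derivative of $f_h$ is of order $t$.

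For $Ch\le t\le3r$, the set $\{|f_h-\gamma|\le\sigma\ell\}$ therefore meets at most $\ell^Ct^{d-1}h^{-d}(h\vee\sigma/t)$ cells of the shell. Its measure in each is at most $\ell^Ch^{d-1}(h\wedge\sigma/t)$. This bound exceeds $1/n$, so w.o.p. it also holds for $P_n$, with a larger $C$. The squares of the bounds sum to at most
\[
\ell^Ct^{d-1}\frac{h^d(\sigma/t)^2}{h\vee(\sigma/t)}\le\ell^Ct^{d-3}\Delta^2 .
\]
The shells with $t\le Ch$ occupy boundedly many cells. In each such shell the set has measure at most $C\sigma\ell t^{d-2}$. These measures add up, over dyadic $t$, to at most $C\sigma\ell h^{d-2}\le C\ell n^{-1/2}$, because $d\ge4$. Again a bound of this form holds w.o.p. for $P_n$.

Summing over dyadic $t$ and using (\ref{sup}) and Lemma \ref{lloc}, we obtain, w.o.p.,
\[
|\overline G{}^{(i)}_{1-\chi}|\le\ell^C(r^{1/2}+w^{1/2})\Delta\le\Delta/\ell^2,
\]
provided that $A_2$ is large.

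Similarly, a shell of radius $t$ about a critical point of $f$ contributes $O(t^{d-3})$ to $\int_{\{f=\gamma\}}|\nabla f|^{-2}dS$. Hence, in both cases (a) and (b), for $\gamma<\gamma^*$ bounded away from zero,
\begin{equation}\label{critV}
V_{n,h}(\gamma)\le C\Delta^2,\qquad0\le V_{n,h}(\gamma)-V^\chi(\gamma)\le Cr\Delta^2 .
\end{equation}
Together with (\ref{smallV}), and with Lemma \ref{lPsi} at one fixed regular value, this proves that $\Sigma_{n,h}\asymp\Delta$.

\medskip\noindent\emph{Step 3: conclusion.} If $\kappa$ is a sufficiently large power of $1/\ell$, all remaining grid thresholds are admissible for $\chi$. Since $V^\chi\le V_{n,h}$, Proposition \ref{pup} and Steps 1 and 2 give the upper bound. In case (a), grid points just beyond $\gamma^*$ are handled by Lemma \ref{lvar}. Lemmas \ref{lvar} and \ref{linc} allow us to replace the grid bandwidth by $h$ in $V^\chi$.

For the lower bound, choose $\gamma_0=\gamma_0(n,h)<\gamma^*$ with
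\[
(\gamma_0\log\gamma_0)^2V_{n,h}(\gamma_0)\ge(1-1/\ell)\Sigma_{n,h}^2 .
\]
By (\ref{smallV}) and (\ref{critV}), $\gamma_0$ stays away from $0$ and $1$. Let $|\gamma-\gamma_0|\le\ell^{-A_3}$ and $\gamma<\gamma^*$, with $A_3$ large. Two applications of Lemma \ref{lvar} give $V^\chi(\gamma)=V^\chi(\gamma_0)+o(\Delta^2)$. By (\ref{critV}),
\[
(\gamma\log\gamma)^2V_{n,h}(\gamma)=(1+o(1))\Sigma^2_{n,h}
\]
for all such $\gamma$. These thresholds form an interval containing boundedly many critical values. It thus contains an interval of length $\kappa_n$ lying in $\Gamma(\kappa_n)$, where $\kappa_n$ is a sufficiently large power of $1/\ell$. Theorem \ref{T1}, which is uniform in the interval, completes the proof.\qed

\subsection*{Proof of Corollary \ref{C2}.}

Here $w=h$, and $\sigma/h$ is polynomially small. The proof of (\ref{sup}) applies also to the kernels $\partial_jK$. Using the grid of bandwidths, we find that $f_{n,h}\to f$ and $\nabla f_{n,h}\to\nabla f$ almost surely, uniformly in $x$ and $h$. Write the level sets as graphs over finitely many cubes. The surface integral in $L_{n,h}(\gamma)$ then converges to the one in (\ref{lim1}), uniformly in $\gamma\in I$. So $L_{n,h}(\gamma)$ is uniformly equivalent to the denominator in Theorem \ref{T1}.

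It suffices to prove that, uniformly in $\gamma\in I$,
\begin{equation}\label{bias}
|\E H^{(i)}_{n,h}(\gamma)-H_\gamma(f)|\le Ch^s+\ell^C\sigma^2 .
\end{equation}
Indeed, the right side is $O((nh)^{-1/2})$ on $\cH_n$, hence $o(L_{n,h}(\gamma))$.

We use (\ref{split}), with $\chi=1$ and $\kappa$ constant. For $i=2$, we condition on $X_1=x$ and integrate against $f(x)\,dx$. Conditioning shifts the mean of $f_{n,h}(x)$ by $O(\sigma^2)$, and multiplies its variance by $1-1/n$. The set $\{f<\gamma/2\}$ contributes a negligible amount.

The functions $g_i$ are continuous, and smooth on each side of $\gamma$. Taylor's formula and (\ref{sup}) bound the bias of $g_i(f_{n,h}(x))$, relative to $g_i(f_h(x))$, by $\ell^C(\sigma^2+\sigma\one_\Lambda(x))$. By (\ref{geom}), the integral of this bound over $\{f\ge\gamma/2\}$ is at most $\ell^C\sigma^2$.

For $G^{(i)}$, only $\Lambda$ matters. The unconditional variance of $f_{n,h}(x)$ is $\sigma^2\omega_h(x)^2$, where
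\[
\omega_h(x)^2=\int K^2(y)f(x-hy)\,dy-h^df_h(x)^2 .
\]
This function is uniformly Lipschitz and bounded below near $\Lambda$. Put $u=f_h(x)-\gamma$, and let $\Phi$ be the standard normal distribution function. By the Berry--Esseen theorem, the probability that $x\in\mathcal A$, conditional or not, is $\Phi(u/(\sigma\omega_h(x)))+O(\sigma)$.

Along each line in each cube, use $u\in[-\sigma\ell,\sigma\ell]$ as the variable. Replace $\omega_h$, $f$, $\chi_j$ and $\partial_1f_h$ by their values at $u=0$. The total error is at most $\ell^C\sigma^2$. What remains is a multiple of the integral of the odd function $\Phi(u/(\sigma\omega_h))-\one_{\{u\ge0\}}$, which is zero.

Up to $\ell^C\sigma^2$, the two expectations are therefore $-\int_{\mathcal A_0}f_h\log f_h$ and $-\int_{\mathcal A_0}f\log f_h$. Since $\|f_h-f\|_\infty\le Ch^s$, (\ref{geom}) shows that both are within $Ch^s$ of $H_\gamma(f)$. This proves (\ref{bias}).\qed

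\begin{thebibliography}{99}
\bibitem{AL} Ahmad, I. A. and Lin, P. E. (1976). A nonparametric estimation of the entropy for absolutely continuous distributions. \emph{IEEE Trans. Inform. Theory} \textbf{22}, 372--375.
\bibitem{BSY} Berrett, T. B., Samworth, R. J. and Yuan, M. (2019). Efficient multivariate entropy estimation via $k$-nearest neighbour distances. \emph{Ann. Statist.} \textbf{47}, 288--318.
\bibitem{BE} Bouzebda, S. and Elhattab, I. Uniform-in-bandwidth consistency for kernel-type estimators of Shannon's entropy. arXiv:0807.2153.
\bibitem{Ca} Cadre, B. (2006). Kernel estimation of density level sets. \emph{J. Multivariate Anal.} \textbf{97}, 999--1023.
\bibitem{CG} Chen, X. and Gao, W. Y. Thin sets are not equally thin: minimax learning of submanifold integrals. arXiv:2507.12673.
\bibitem{DM} Deheuvels, P. and Mason, D. M. (2004). General asymptotic confidence bands based on kernel-type function estimators. \emph{Stat. Inference Stoch. Process.} \textbf{7}, 225--277.
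\bibitem{DT} Dmitriev, Yu. G. and Tarasenko, F. P. (1973). On the estimation of functionals of the probability density and its derivatives. \emph{Theory Probab. Appl.} \textbf{18}, 628--633.
\bibitem{EM} Einmahl, U. and Mason, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. \emph{Ann. Statist.} \textbf{33}, 1380--1403.
\bibitem{FMN} F\'eray, V., M\'eliot, P.-L. and Nikeghbali, A. (2016). \emph{Mod-$\phi$ Convergence: Normality Zones and Precise Deviations}. Springer.
\bibitem{GM} Gin\'e, E. and Mason, D. M. (2008). Uniform in bandwidth estimation of integral functionals of the density function. \emph{Scand. J. Statist.} \textbf{35}, 739--761.
\bibitem{GMZ} Gin\'e, E., Mason, D. M. and Zaitsev, A. Yu. (2003). The $L_1$-norm density estimator process. \emph{Ann. Probab.} \textbf{31}, 719--768.
\bibitem{HJWW} Han, Y., Jiao, J., Weissman, T. and Wu, Y. (2020). Optimal rates of entropy estimation over Lipschitz balls. \emph{Ann. Statist.} \textbf{48}, 3228--3250.
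\bibitem{MP} Mason, D. M. and Polonik, W. (2009). Asymptotic normality of plug-in level set estimates. \emph{Ann. Appl. Probab.} \textbf{19}, 1108--1142.
\bibitem{Qi} Qiao, W. Nonparametric estimation of surface integrals on level sets. arXiv:1804.03601.
\bibitem{St} Stute, W. (1982). A law of the logarithm for kernel density estimators. \emph{Ann. Probab.} \textbf{10}, 414--422.
\bibitem{Va} Varron, D. A limited in bandwidth uniformity for the functional limit law of the increments of the empirical process. arXiv:0802.2636.
\end{thebibliography}

\end{document}
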